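\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\MI}{\mathcal I}
\newcommand{\Rg}{\mathcal R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{From description to recursion:\\ the memory cost of predicting an arbitrary source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent language model must update its summary of the past one token at a time. Quantization and predictive rate-distortion theory measure something easier, a description that may be recomputed from the whole past. We determine what is lost in passing from a description to a recursion, with no Markov or mixing assumption. In Hellinger distance, no extra memory is needed. Every source has a deterministic generator that uses as many states as its descriptions have labels, and whose error is at most a constant times the sum of their errors. Under log loss the answer is a staircase. Suppose every finite past of a stationary source has a $b$-bit description that loses at most $\delta$ nats about the future. Then a recursion with about $b$, $2b$ or $3b$ bits has excess loss per token $\delta^{1/2}$, $\delta^{3/4}$ or $\delta^{7/8}$. In general $kb$ bits give $\delta^{1-2^{-k}}$, up to a factor $b$ and logarithms. Every step is optimal: there are sources on which no machine with slightly fewer than $(k+1)b$ bits has a better exponent. Recovering the accuracy of the description therefore multiplies the memory by $(1+o(1))\log_2\log(1/\delta)$ in the worst case. The extra memory is spent on discovering that the state has gone wrong.
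\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}\label{sec:intro}

When a Transformer is distilled into a recurrent or state-space student, the student gives up two things. It can no longer distinguish all pasts, because its state is small. It also cannot look at the past again, because each state must be computed from the previous state and one token. The first restriction is a quantization problem, which can be studied at each position separately. The second ties all positions together. This paper measures the price of the second restriction, given the solution of the first.

For exact prediction the price is zero. If two histories have the same conditional law of the future, so do their extensions by a common token, and the exact predictive state updates itself. Approximation breaks this argument. Good codebooks at successive times need not be related, and a description recomputed from the past corrects its own mistakes, while a recursion inherits them.

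Feng and Meng~\cite{fm} proved a quantization lower bound on the loss of every recursive generator. They matched the resulting order of memory for positive two-state hidden Markov models, where the filter contracts rounding errors. They observed that their bound takes no account of how states evolve, and asked when a recursive student can attain a static bound for a general teacher. We answer this question for descriptions that are judged on the whole future, for all sources under Hellinger loss and all stationary sources under log loss.

\subsection{Main results}

Let $P$ be any law on sequences of length $T$, and measure the discrepancy between two laws by $1-B^2$, where $B$ is their Bhattacharyya coefficient. Up to constant factors this is the squared Hellinger distance. Let $\eta_t(K)$ be the error of quantizing the conditional law of the future at time $t$ with $K$ codewords. Theorem~\ref{thm:hellinger} shows that the best deterministic $K$-state generator $Q$ satisfies
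\begin{equation}\label{eq:intro-h}
\max_t\eta_t(K)\le 1-B(P,Q)^2\le4\sum_t\eta_t(K).
\end{equation}
Thus unrelated codebooks can always be joined into one recursion without adding a state. Generating to accuracy $\varepsilon$ is never harder than describing to accuracy $\varepsilon/(4T)$.

Log loss, the criterion behind perplexity, also charges for how long a mistake persists. Suppose that each finite past of a stationary source has a $b$-bit description that loses at most $\delta$ nats of information about the future. For every $k\ge1$ there is a time-homogeneous machine with about $kb$ bits whose excess loss per token is
\begin{equation}\label{eq:intro-k}
\widetilde O\bigl(b\,\delta^{\,1-2^{-k}}\bigr)
\end{equation}
(Corollary~\ref{cor:token}). Here $\widetilde O$ hides a fixed power of $\log(|\A|/\delta)$, and $\A$ is the alphabet. With a budget for a whole continuation of length $T$, the same memory gives total KL divergence $b\,\delta\,T^{2^k/(2^k-1)}$ up to logarithms (Theorem~\ref{thm:upper}).

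These exponents cannot be improved. For each $k$ we construct stationary ergodic sources, with $b$ polylogarithmic in $1/\delta$, on which every machine with $(k+1-o(1))b$ bits loses $\delta^{1-2^{-k}}$ per token, up to logarithms (Theorem~\ref{thm:lower}). The bound allows arbitrary time-dependent updates. If the memory is $x$ times the description length and $x$ is not an integer, the optimal worst-case exponent is therefore
\begin{equation}\label{eq:intro-stair}
1-2^{-\lfloor x\rfloor}.
\end{equation}
A loss of $\delta$ up to logarithms requires, in the worst case, a ratio $x$ of $(1+o(1))\log_2\log(1/\delta)$, and this ratio suffices (Corollary~\ref{cor:stair}).

\subsection{Relation to previous work}

That exact predictive states are recursive is a basic fact of computational mechanics~\cite{sc}. It fails for states that predict only a bounded horizon~\cite{wd}, which is why our descriptions are judged on the whole future. The lossy versions are studied in predictive rate-distortion theory and through the information bottleneck~\cite{mc,still}. Yang et al.~\cite{yang} and Feng and Meng~\cite{fm} use static codebooks to obtain lower bounds for recursive models. Our results go in the opposite direction.

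The closest general upper bound we know is that of Sharan et al.~\cite{sharan}. If past and future share at most $b$ nats, the last $O(b/a)$ tokens predict with excess loss $a$. Storing them costs $O(b\log|\A|/a)$ bits. Their hypothesis is weaker than ours. Under ours, the factor $\log|\A|/a$ is replaced by about $1$ when $a$ is of order $b\sqrt\delta$, and by $\log_2\log(1/\delta)$ when $a$ is of order $b\delta$, up to logarithms in $a$.

Inequality~\eqref{eq:intro-h} has the form of the truncation bounds for matrix product states and tensor trains~\cite{vc,oseledets}, and related bounds hold for weighted automata~\cite{bpp}. Those results control the dimension of a signed linear representation, whose state is a real vector. We control the number of states of a deterministic machine. Our proof uses the argument for Gao's quantum union bound~\cite{gao} given by O'Donnell and Venkateswaran~\cite{ov}, followed by a rounding step. The rounding is related to the resampling by which Woodruff and Yang~\cite{wy} turn two-party protocols into multiparty one-way protocols. Their argument needs independent inputs, whereas the dependence of the future on the past is our subject.

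Running copies of a predictor that start at different times is standard in online learning. Algorithms with $O(\log T)$ live copies~\cite{gll} and with $O(\log\log T)$ live copies~\cite{lh} are known. Randomly scheduled trials at many time scales have been used to detect change in bandit problems~\cite{ago,wl}. We borrow both ideas and find the optimal schedule for $k$ copies. Our lower bound counts bits and makes no assumption that the machine consists of copies. It uses strong extractors~\cite{trevisan,rrv} as they are used for key reuse in bounded-storage cryptography~\cite{maurer,lu,vadhan}, here nested across $k+1$ time scales.

Section~\ref{sec:model} defines machines and descriptions. Section~\ref{sec:hellinger} treats Hellinger loss, Sections~\ref{sec:log} and~\ref{sec:lower} give the upper and lower bounds for log loss, and Section~\ref{sec:discussion} discusses sequence models. The appendices contain the proofs.

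\section{Machines, descriptions, and loss}\label{sec:model}

\subsection{Machines and their losses}

Let $Y_1,Y_2,\ldots$ be a known source with law $P$ on a finite alphabet $\A$, where $|\A|\ge2$. We use the deterministic-state, or unifilar, generators of~\cite{fm}, and call them \emph{machines}. A machine has a fixed initial state, updates $Z_{t+1}=F_t(Z_t,Y_{t+1})$, and next-token laws $q_{t,z}$. It assigns to a word the probability
\[
Q(y_{1:T})=\prod_{t=0}^{T-1}q_{t,z_t}(y_{t+1}).
\]
This is also the law of its output when it is fed its own samples. A machine has $b$ \emph{bits} if it has at most $2^b$ states at each time. It is \emph{time-homogeneous} if $F_t$ and $q_{t,z}$ do not depend on $t$. Logarithms without a base are natural.

The total excess log loss of a machine is
\begin{equation}\label{eq:chain}
\Rg_T=\KL(P_{1:T}\Vert Q)
=\sum_{t=0}^{T-1}\E\,\KL\bigl(\mathcal L(Y_{t+1}\mid Y_{1:t})\,\Vert\,q_{t,Z_t}\bigr),
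\end{equation}
and its \emph{excess loss per token} is $\limsup_T\Rg_T/T$. For laws $p,q$ on a finite set, put $B(p,q)=\sum_x\sqrt{p(x)q(x)}$. We use the standard relations
\begin{equation}\label{eq:metrics}
1-B^2\le2(1-B)=\sum_x\bigl(\sqrt{p(x)}-\sqrt{q(x)}\bigr)^2
\le\min\bigl\{\KL(p\Vert q),\,\|p-q\|_1\bigr\}.
\end{equation}

\subsection{Descriptions of the past}

A description is a label chosen after reading a whole stretch of the source. Labels at different times need not be related. For a horizon $T$, the Hellinger error of the best $K$-label description at time $t$ is
\begin{equation}\label{eq:eta}
\eta_t(K)=\min_{c_1,\ldots,c_K}\E\min_z
\Bigl\{1-B\bigl(\mathcal L(Y_{t+1:T}\mid Y_{1:t}),c_z\bigr)^2\Bigr\},
\end{equation}
where the $c_z$ are laws on $\A^{T-t}$.

For log loss we use the distortion of predictive rate-distortion theory. Write $\MI$ for mutual information. The source is \emph{$(b,\delta)$-describable through $T$} if, for all $0\le s<t<T$, there is a map $f_{s,t}:\A^{t-s}\to\{0,1\}^b$ with
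\begin{equation}\label{eq:describable}
\MI\bigl(Y_{s+1:t};Y_{t+1:T}\mid f_{s,t}(Y_{s+1:t})\bigr)\le\delta.
\end{equation}
When no horizon is mentioned, $T=\infty$. For a stationary source it suffices to check $s=0$, and the condition says that pasts of every finite length have good descriptions.

For stationary sources, describability is necessary for good prediction. The chain rule gives $\MI(Y_{1:t};Y_{t+1:T}\mid Z_t)\le\Rg_T$, so a $b$-bit machine with $\Rg_T\le\delta$ makes the source $(b,\delta)$-describable through $T$. Table~\ref{tab:stair} shows how far the implication can be reversed.

\begin{table}[tb]
\caption{What a $(b,\delta)$-description guarantees for a stationary source. Factors of $b$ and logarithms are omitted from the losses, and additive logarithms from the memory. In each row the exponents are optimal until the memory nearly reaches the next multiple of $b$.}
\label{tab:stair}
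\centering\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Memory in bits & Excess loss per token & Total KL through $T$\\
\midrule
$b$ & $\delta^{1/2}$ & $\delta T^2$\\
$2b$ & $\delta^{3/4}$ & $\delta T^{4/3}$\\
$3b$ & $\delta^{7/8}$ & $\delta T^{8/7}$\\
$kb$ & $\delta^{1-2^{-k}}$ & $\delta T^{2^k/(2^k-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Generation with no extra states}\label{sec:hellinger}

The first theorem assumes nothing about the source, and the number of states may vary with time.

\begin{theorem}[Codebooks can be made recursive]\label{thm:hellinger}
Let $P$ be a law on $\A^T$ with $T\ge2$, let $K_1,\ldots,K_{T-1}$ be positive integers, and put $\eta=\sum_{t=1}^{T-1}\eta_t(K_t)$. Among machines with at most $K_t$ states at each time $t$,
\begin{enumerate}
\item every machine has $1-B(P,Q)^2\ge\max_t\eta_t(K_t)$;
\item some machine has $1-B(P,Q)\le2\eta$, and hence $1-B(P,Q)^2\le4\eta$.
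\end{enumerate}
\end{theorem}

The proof regards $\sqrt P$ as a unit vector. Each codebook defines an orthogonal projection that nearly fixes this vector. The projections do not commute, but their product still nearly fixes it, with squared errors that add. Since histories with different labels form disjoint sets, the projections have nonnegative entries. This lets us write the projected vector as a multiple of an average of vectors $\sqrt Q$ over deterministic machines, one of which must be close to $\sqrt P$. Appendix~\ref{app:hellinger} gives the details.

For an example, suppose that at each time the conditional laws of the future span a space of dimension at most $r$. This holds for every hidden Markov model with $r$ states, including models with zero or time-varying transition probabilities. A volume argument covers these laws by $(3/\epsilon)^r$ balls of $\ell_1$-radius $\epsilon\le1$. By~\eqref{eq:metrics} and the theorem, $\lceil r\log_2(12T/\varepsilon)\rceil$ bits give error $\varepsilon$. Under Hellinger loss, the $\log(T/\varepsilon)$ upper bound of~\cite{fm} thus needs no contraction.

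The accumulation over time in part (ii) is necessary. For no $\alpha<1$ can $\eta$ be replaced by a constant multiple of $T^\alpha\max_t\eta_t(K_t)$ (Appendix~\ref{app:consequences}).

\section{The memory cost of recovering from errors}\label{sec:log}

\subsection{Total and per-token loss}

Hellinger loss charges a bounded amount for a continuation on which the machine goes wrong. Log loss keeps charging until the machine recovers. The next theorem converts additional memory into faster recovery. Throughout, $C$ denotes an absolute constant.

\begin{theorem}[Total log loss]\label{thm:upper}
Let a source be $(b,\delta)$-describable through $T<\infty$, where $0<\delta\le1/2$, and put $\sigma=\log_2(T|\A|/\delta)$. For every integer $k\ge1$, a machine with at most $k(b+C\sigma)$ bits has
\begin{equation}\label{eq:upper}
\Rg_T\le C(b+\sigma)\sigma^5\,\delta\,T^{2^k/(2^k-1)}.
\end{equation}
\end{theorem}

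Restarting this machine periodically gives a bound that holds for an infinite run.

\begin{corollary}[Log loss per token]\label{cor:token}
Let a stationary source be $(b,\delta)$-describable, where $0<\delta\le1/2$, and put $\sigma=\log_2(|\A|/\delta)$. For every integer $k\ge1$, a time-homogeneous machine with at most $k(b+C\sigma)$ bits has excess loss per token at most
\[
C(b+\sigma)\sigma^5\,\delta^{\,1-2^{-k}}.
\]
\end{corollary}

\subsection{Finding out that the state is wrong}

Theorem~\ref{thm:hellinger} supplies, for each time interval $I$, a $b$-bit machine that starts afresh at the beginning of $I$. We call it the \emph{expert} for $I$. It loses about $b$ nats for not having seen the earlier past. Beyond that it predicts well, except with probability $O(\delta|I|)$. A single expert for the whole horizon therefore fails with probability about $\delta T$, and may then lose about $T$. This is the case $k=1$.

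An expert that has failed may see nothing unusual in its own predictions. What reveals the failure is that a newly started expert predicts better. We therefore use the other $k-1$ shares of memory as \emph{auditors}, which run fresh experts on randomly chosen intervals. Slow losses show only in long audits, and an auditor that is busy with a long audit cannot run the short ones that catch fast losses.

The squaring in the exponent comes from this conflict. Ignoring logarithms, the first auditor catches a failure before it has cost $\rho$ units of about $b$ nats, unless that auditor is busy, which has probability $1/\rho$. The second is needed only in that event, so it can allow the cost to reach $\rho^2$, and it is busy with probability $1/\rho^2$. The third can allow $\rho^4$, and so on. Together they cover a horizon $T=\rho\cdot\rho^2\cdots\rho^{2^{k-1}}=\rho^{2^k-1}$, with expected cost $\rho$ per failure. Appendix~\ref{app:upper} proves this for arbitrary patterns of loss and arbitrarily correlated failures.

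\section{Sources that force every step}\label{sec:lower}

\subsection{The lower bound}

A machine need not be built from experts. It could compress them jointly or test for failure in some other way. The next theorem shows that no such method improves the exponents.

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
There is an absolute constant $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $k\ge0$ be integers with $2^k\le\lambda/(6\log_2\lambda)$, and put
\[
\delta=2^{-\lambda},\qquad b=\lambda^5+\lambda^4.
\]
There are a stationary ergodic $(b,\delta)$-describable source with $\log_2|\A|\le C\lambda^3$, and an integer $L\le\lambda^{11}\delta^{-(1-2^{-k})}$, such that every machine with at most $(k+1)(1-2/\lambda)b$ bits has
\begin{equation}\label{eq:lower}
\Rg_T\ge\tfrac18\bigl(\lfloor T/L\rfloor-1\bigr)\qquad\text{for all }T.
\end{equation}
In particular, its excess loss per token is at least $\delta^{1-2^{-k}}/(8\lambda^{11})$.
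\end{theorem}

At $T=2L$, inequality~\eqref{eq:lower} also shows that the power of $T$ in~\eqref{eq:upper} is optimal.

The source is a tree of nested rounds with $k+1$ levels. Each round slowly reveals a random table of about $b$ bits, runs its children, and ends with a check token. The checks are usually noise. Rarely, a round has an active key, and then the check of each child is a function of that child's table and the key. The key is determined by the past, but in a way that a small machine cannot follow. To learn whether a key is active, the machine must store the table of some child. Since the outermost table must be stored as well, a good machine at some moment holds a table from every level.

A description avoids this cost because it can read the keys from the past. It needs a whole inner table only when the available past is short, and then it has seen very little of the tables above. Appendix~\ref{app:lower} gives the construction and both arguments.

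\subsection{The staircase}

To combine the bounds, we consider descriptions that are long compared with a token and with $\log(1/\delta)$, and short compared with $1/\delta$. Put $\delta=2^{-\lambda}$ for an integer $\lambda$. Let $\mathcal S_\lambda$ consist of the pairs $(P,b)$ such that $P$ is stationary and $(b,\delta)$-describable, $\lambda^2\le b\le\lambda^6$, and $\log_2|\A|\le b/\lambda$. Let $a_\lambda(x)$ be the supremum over $\mathcal S_\lambda$ of the least excess loss per token attainable with $xb$ bits.

\begin{corollary}[The worst-case memory law]\label{cor:stair}
\leavevmode
\begin{enumerate}
\item For every fixed noninteger $x>0$ and all sufficiently large $\lambda$,
\[
\lambda^{-12}\,\delta^{\,1-2^{-\lfloor x\rfloor}}\le a_\lambda(x)\le\lambda^{32}\,\delta^{\,1-2^{-\lfloor x\rfloor}}.
\]
\item For every fixed $c\ge33$, as $\lambda\to\infty$,
\[
\inf\{x:a_\lambda(x)\le\lambda^c\delta\}=\log_2\lambda-\log_2\log_2\lambda+O_c(1).
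\]
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Autoregressive teachers}

Theorem~\ref{thm:hellinger} applies to any language model continuing a fixed prompt. Let $b_{\mathrm{stat}}(\varepsilon)$ be the least $b$ with $\max_t\eta_t(2^b)\le\varepsilon$, and let $b_{\mathrm{rec}}(\varepsilon)$ be the least memory of a student with $1-B^2\le\varepsilon$. Then
\[
b_{\mathrm{stat}}(\varepsilon)\le b_{\mathrm{rec}}(\varepsilon)\le b_{\mathrm{stat}}\bigl(\varepsilon/(4T)\bigr).
\]
Up to this change of accuracy, a teacher has a small recursive student exactly when its continuation laws have small codebooks. The converse of~\cite{fm} quantizes next-token laws instead. A gap between the two measures information that matters only for later tokens.

Theorem~\ref{thm:upper} does not assume stationarity either. It does require descriptions of stretches that begin after time one, because a student that has lost its state must be able to learn again within the same memory. For a stationary teacher this requirement adds nothing.

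\subsection{Open questions}

The constructions prove that good students exist, and their transition tables may be very large. It remains to find such students efficiently from queries to a teacher. The sources of Theorem~\ref{thm:lower} have tokens of $O(\log^3(1/\delta))$ bits. This is much less than $b$, but we do not know whether the steps occur at the same places for a binary alphabet. We have also not optimized the logarithmic factors or determined the behavior at integer ratios $x$.

\section{Conclusion}

A description of the past can always be turned into a recursion. Under Hellinger loss this takes no additional states, and the errors add over time. Under log loss the recursion must also notice its failures. Each additional description length of memory then halves the distance between the exponent it achieves and the exponent of the description, and in the worst case nothing does better.

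\appendix

\section{Proof for Hellinger loss}\label{app:hellinger}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}]
Write $\eta_t=\eta_t(K_t)$. For a history $h\in\A^t$, let $P_h$ be the conditional law of the remaining tokens. Let $Q_{t,z}$ be the law that a machine gives them from state $z$ at time $t$. By Cauchy--Schwarz,
\[
B(P,Q)^2=\Bigl(\sum_h\sqrt{P(h)Q(h)}\,B(P_h,Q_{t,Z_t(h)})\Bigr)^2
\le\sum_hP(h)B(P_h,Q_{t,Z_t(h)})^2\le1-\eta_t.
\]
This proves (i). For (ii) we may assume $\eta<1/2$.

\smallskip\noindent\emph{One projection for each codebook.}
Let $\psi=\sqrt P\in\mathbb R^{\A^T}$. For $1\le t<T$, take an optimal codebook $(c_z)$ in~\eqref{eq:eta}, and let $f_t(h)$ be the label of a best codeword for $h$. Define vectors on $\A^t$ by
\[
u_{t,z}(h)=\sqrt{P(h)}\,B(P_h,c_z)\,\one\{f_t(h)=z\},\qquad
a_{t,z}=u_{t,z}/\|u_{t,z}\|,
\]
discarding labels with $u_{t,z}=0$. The $a_{t,z}$ are nonnegative and have disjoint supports, so they are orthonormal. Let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}_z\{a_{t,z}\}\otimes\mathbb R^{\A^{T-t}}$. Its range contains the orthonormal vectors $a_{t,z}\otimes\sqrt{c_z}$, so
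\[
\|\Pi_t\psi\|^2\ge\sum_z\langle\psi,a_{t,z}\otimes\sqrt{c_z}\rangle^2
=\sum_z\|u_{t,z}\|^2=1-\eta_t.
\]
Hence $\|(1-\Pi_t)\psi\|^2\le\eta_t$.

\smallskip\noindent\emph{The product of the projections.}
Put $\phi_T=\psi$, $\phi_t=\Pi_t\phi_{t+1}$ for $1\le t<T$, and $\phi_0=\phi_1$. Let $\beta=\langle\psi,\phi_0\rangle$, so that $|\beta|\le\|\phi_0\|\le1$. Following~\cite{ov}, we telescope and use $\|(1-\Pi_t)\phi_{t+1}\|^2=\|\phi_{t+1}\|^2-\|\phi_t\|^2$ to get
\[
1-\beta=\sum_{t=1}^{T-1}\bigl\langle(1-\Pi_t)\psi,(1-\Pi_t)\phi_{t+1}\bigr\rangle
\le\sqrt\eta\,\sqrt{1-\|\phi_0\|^2}\le\sqrt{\eta(1-\beta^2)}.
\]
Therefore $1-\beta\le\eta(1+\beta)\le2\eta$.

\smallskip\noindent\emph{Rounding to a machine.}
Give times $0$ and $T$ one label each, with vectors $a_0=1$ and $a_T=\psi$. For $0\le t\le T$ we can write $\phi_t=\sum_za_{t,z}\otimes g_{t,z}$, where $g_T=1$, $g_0=\phi_0$, and
\begin{equation}\label{eq:g}
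g_{t,z}(yw)=\sum_{z'}A_t(z,y,z')\,g_{t+1,z'}(w),\qquad
A_t(z,y,z')=\sum_ha_{t,z}(h)\,a_{t+1,z'}(hy)\ge0.
\end{equation}
Define weights backward from $v_T=1$ by
\[
x_t(z,y)=\sum_{z'}A_t(z,y,z')\,v_{t+1}(z'),\qquad
v_t(z)=\Bigl(\sum_yx_t(z,y)^2\Bigr)^{1/2}.
\]
The number $x_t(z,y)$ is the inner product of $\sum_{z'}v_{t+1}(z')a_{t+1,z'}$ with $a_{t,z}\otimes e_y$, where $e_y$ is a coordinate vector. The vectors $a_{t,z}\otimes e_y$ are orthonormal. Bessel's inequality gives $\sum_zv_t(z)^2\le\sum_{z'}v_{t+1}(z')^2$, and so $v_0\le1$.

Consider a machine whose states at time $t$ are the labels at time $t$, with $q_{t,z}(y)=x_t(z,y)^2/v_t(z)^2$. Draw the entries of its transition tables independently, with
\[
\Pp\{F_t(z,y)=z'\}=A_t(z,y,z')\,v_{t+1}(z')/x_t(z,y).
\]
Make an arbitrary choice wherever a denominator vanishes. Averaging over the tables, we claim that
\begin{equation}\label{eq:rounding}
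v_t(z)\,\E\sqrt{Q_{t,z}(w)}=g_{t,z}(w)\qquad\text{for all }t,z,w.
\end{equation}
This is clear at $t=T$. Suppose it holds at $t+1$. The entry $F_t(z,y)$ is independent of the later tables, so
\[
v_t(z)\,\E\sqrt{Q_{t,z}(yw)}
=\sum_{z'}A_t(z,y,z')\,v_{t+1}(z')\,\E\sqrt{Q_{t+1,z'}(w)}.
\]
This identity includes the case $x_t(z,y)=0$, where both sides vanish. Its right side is $g_{t,z}(yw)$ by~\eqref{eq:g}, which proves~\eqref{eq:rounding}.

Taking the inner product with $\psi$ at $t=0$ gives $v_0\,\E B(P,Q)=\beta$. Some choice of tables therefore has $B(P,Q)\ge\beta\ge1-2\eta$.
\end{proof}

\section{Proofs of the log-loss upper bounds}\label{app:upper}

\subsection{Two preliminary lemmas}

\begin{lemma}[Likelihood ratios]\label{lem:ratio}
Let $p,q$ be laws on a finite set, let $h=1-B(p,q)$, and let $W=\log(p(X)/q(X))$ with $X\sim p$. Then $\Pp(W>1)\le13h$. For every event $G\subseteq\{W\le1\}$,
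\[
\E[W\one_G]\le6h+\tfrac12\Pp(G^c).
\]
\end{lemma}

\begin{proof}
Put $\xi=1-e^{-W/2}$. Then $\E\xi=h$ and $\E\xi^2\le2h$. Markov's inequality gives the first claim, since $2/(1-e^{-1/2})^2<13$. On $G$ we have $\xi\le1/2$, and hence $W=-2\log(1-\xi)\le2\xi+2\xi^2$. The last expression has mean at most $6h$ and is everywhere at least $-1/2$.
\end{proof}

Let $T=2^n$ with $n\ge1$. A \emph{dyadic interval} is a subset of $[T]=\{1,\ldots,T\}$ of the form $\{i2^e+1,\ldots,(i+1)2^e\}$. A \emph{schedule} consists of families $\mathcal F_1,\ldots,\mathcal F_{k-1}$, each made of pairwise disjoint dyadic intervals. Take a list of disjoint dyadic intervals, ordered from left to right. Its \emph{delay} is the index of its first member that belongs to some $\mathcal F_j$, or the number of its members if there is none.

\begin{lemma}[Audit schedules]\label{lem:schedule}
Put $\rho=T^{1/(2^k-1)}$. There is a random schedule under which every fixed list has expected delay at most $490n^3\rho$.
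\end{lemma}

\begin{proof}
For $1\le j\le k$ put
\[
\rho_j=\rho^{2^{j-1}},\qquad
\Lambda_j=T/(\rho_1\cdots\rho_j),\qquad
M_j=\lceil48n^2\rho_j\rceil\le49n^2\rho_j,
\]
and let $\Lambda_0=T$. Then $\Lambda_k=1$, and $\rho_1\cdots\rho_j=\rho_{j+1}/\rho$ for $j<k$. To form $\mathcal F_j$, mark each dyadic interval of length at most $\Lambda_j$ with probability $1/(8n\rho_j)$, and keep the maximal marked intervals. All marks are independent, within and across families.

Consider $M_j$ distinct dyadic intervals of a common length at most $\Lambda_j$. Each has at most $n$ strict ancestors. By Markov's inequality, the probability that more than half of them have a marked strict ancestor is at most $1/(4\rho_j)$. Otherwise, given the marks of longer intervals, the probability that none of the remaining ones is marked is at most $e^{-M_j/(16n\rho_j)}\le e^{-3n}\le1/(4\rho_j)$. Thus
\begin{equation}\label{eq:miss}
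\Pp(\mathcal F_j\text{ contains none of the $M_j$ intervals})\le1/(2\rho_j).
\end{equation}

Suppose first that all members of the list have the same length $l$, and let $D$ be the delay. Choose $0\le j<k$ with $\Lambda_{j+1}\le l\le\Lambda_j$. If $j=0$, then $D\le T/l\le\rho$. Otherwise \eqref{eq:miss} applies to each of $\mathcal F_1,\ldots,\mathcal F_j$, and independence gives
\[
\Pp(D>M_i)\le2^{-i}\rho/\rho_{i+1},\qquad1\le i\le j.
\]
For the far tail, cut the list into runs of $2M_{j+1}$ members and take the first $M_j$ members of each run as a group. A dyadic interval of length at most $\Lambda_j$ contains at most $\rho_{j+1}\le M_{j+1}$ members, so it cannot contain members of two groups. The groups are therefore missed by $\mathcal F_j$ independently. Using the earlier families as before,
\[
\Pp(D>2gM_{j+1})\le(2\rho_j)^{-g}\prod_{i<j}(2\rho_i)^{-1}\le2^{-g}\rho/\rho_{j+1},\qquad g\ge1.
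\]
Summing the tail probabilities gives
\[
\E D\le M_1+\sum_{i=1}^j2M_{i+1}\frac{2^{-i}\rho}{\rho_{i+1}}
+\sum_{g\ge1}2M_{j+1}\frac{2^{-g}\rho}{\rho_{j+1}}\le245n^2\rho.
\]
A general list splits by length into at most $n+1\le2n$ sublists, and its delay is at most the sum of their delays.
\end{proof}

\subsection{Total loss}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Padding the source with a constant token preserves describability, so assume $T=2^n$ with $n\ge1$. Put
\[
\tau=b+2+\log(3T^3|\A|/\delta).
\]

\smallskip\noindent\emph{The experts.}
Let $I$ be a dyadic interval and $P_I$ the marginal law of $Y_I$. Use the conditional laws given the labels in~\eqref{eq:describable} as codewords. By~\eqref{eq:metrics}, each error~\eqref{eq:eta} of $P_I$ with $2^b$ labels is at most $\delta$. Theorem~\ref{thm:hellinger} gives a $b$-bit machine for $P_I$ with $1-B\le2|I|\delta$. Replace each of its next-token laws $q$ by $(1-\delta)q+\delta/|\A|$. Every word keeps at least a fraction $(1-\delta)^{|I|}$ of its probability, so the new law $Q_I$ satisfies
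\begin{equation}\label{eq:expert}
1-B(P_I,Q_I)\le3|I|\delta.
\end{equation}
This is the expert for $I$. For $t\in I$, let $q_I(t)$ be the probability it gives to $Y_t$. For any interval $J\subseteq I$, its excess loss on $J$ is
\[
w_I(J)=\sum_{t\in J}\log\frac{P(Y_t\mid Y_{1:t-1})}{q_I(t)}.
\]
Each summand is at most $\tau$, and successive conditioning gives $\E e^{-w_I(J)}\le1$.

Let $S_s=f_{0,s}(Y_{1:s})$, with $S_0$ constant. If $I$ begins at $s+1$, then
\begin{equation}\label{eq:three}
w_I(I)=\log\frac{P(Y_I\mid Y_{1:s})}{P(Y_I\mid S_s)}
+\log\frac{P(Y_I\mid S_s)}{P(Y_I)}
+\log\frac{P(Y_I)}{Q_I(Y_I)}.
\end{equation}
Call $I$ \emph{bad} if the first or third term exceeds $1$, and \emph{good} otherwise. The first term is the log likelihood ratio of two laws of $(Y_{1:s},Y_I)$ whose KL divergence is at most $\delta$. Lemma~\ref{lem:ratio}, \eqref{eq:metrics} and~\eqref{eq:expert} show that $I$ is bad with probability at most $46|I|\delta$. The number $N$ of bad dyadic intervals therefore satisfies
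\begin{equation}\label{eq:badcount}
\E N\le46(n+1)T\delta.
\end{equation}

Let $\mathcal G$ be the event that $w_I(J)\ge-\tau$ for all dyadic $I$ and all intervals $J\subseteq I$, and that $-\log P(S_s)\le\tau-2$ for all $s<T$. Here $P(S_s)$ is the probability of the realized label. A union bound gives
\[
\Pp(\mathcal G^c)\le2T^3e^{-\tau}+T2^be^{2-\tau}\le\delta.
\]
The middle term of~\eqref{eq:three} is at most $-\log P(S_s)$. On $\mathcal G$, every good $I$ thus satisfies
\begin{equation}\label{eq:good}
w_I(I)\le\tau,\qquad w_I(J)\le3\tau\quad\text{for all intervals }J\subseteq I.
\end{equation}
The second bound follows from the first by subtracting the two parts of $I\setminus J$.

\smallskip\noindent\emph{The machine.}
Fix a schedule. One expert is \emph{active} at each time and supplies the prediction, beginning with the expert for $[T]$. When the active expert finishes its interval or is dismissed, it is replaced by the expert for the longest dyadic interval that begins at the next time.

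During each $J\in\mathcal F_j$, auditor $j$ runs the expert for $J$. It sums the log ratio of that expert's probability to the active expert's probability, rounding each term to the nearest multiple of $1/T$. At the end of $J$, the active expert $I$ is dismissed if $J\subseteq I$ and the sum exceeds $5\tau$. When $J\subseteq I$, the expert $I$ was active throughout $J$, so the sum is within $1$ of $w_I(J)-w_J(J)$.

The state consists of $k$ expert states, the length of the active interval, and $k-1$ sums. Each sum takes $O(T^2\sigma)$ values. This is at most $k(b+C\sigma)$ bits.

On $\mathcal G$, \eqref{eq:good} has two consequences. A good expert is never dismissed, since every sum that could dismiss it is at most $4\tau+1$. Also, if $J\subseteq I$ is good, belongs to the schedule, and has $w_I(J)>7\tau$, then $I$ is not active after the end of $J$, since the sum would exceed $6\tau-1$.

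\smallskip\noindent\emph{The loss along one path.}
Let $W=\log(P(Y_{1:T})/Q(Y_{1:T}))$ be the excess loss of this machine, and work on $\mathcal G$. There are at most $N$ dismissals. Between dismissals the lengths of the active intervals increase strictly, so at most $(n+1)(N+1)$ experts are ever active. Each good one contributes at most $\tau$ to $W$.

Let $I$ be bad. Call a dyadic $J\subseteq I$ \emph{heavy} if $w_I(J)>7\tau$. The minimal heavy intervals are disjoint. None is a singleton, and neither half of one is heavy, so each has $w_I(J)\le14\tau$. List the minimal heavy intervals that are good, and let $D_I$ be the delay of this list. The list depends on $Y$ and not on the schedule.

Suppose $I$ is active during its initial segment $I'$, and that $I'$ contains $H$ minimal heavy intervals. Removing them leaves at most $H+1$ intervals. Each of these is a disjoint union of at most $2n$ dyadic intervals, none of them heavy. Hence
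\[
w_I(I')\le14\tau H+14n\tau(H+1)\le14(n+1)\tau(H+1).
\]
By the dismissal rule, at most $D_I$ of the $H$ intervals are good. The others are bad dyadic intervals inside $I'$. The segments $I'$ of different experts are disjoint, so these bad intervals number at most $N$ in total. On $\mathcal G\cap\{N\ge1\}$ we conclude that
\begin{equation}\label{eq:path}
W\le(n+1)\tau\Bigl(N+1+28N+14\sum_{I\text{ bad}}D_I\Bigr)
\le30(n+1)\tau\sum_{I\text{ bad}}(1+D_I).
\end{equation}

\smallskip\noindent\emph{The expected loss.}
Draw the schedule from Lemma~\ref{lem:schedule}, independently of $Y$. Average~\eqref{eq:path} first over the schedule and then over $Y$. By~\eqref{eq:badcount}, the event $\mathcal G\cap\{N\ge1\}$ contributes at most $C\tau n^5\rho T\delta$ to $\E W$. The event $\mathcal G^c$ contributes at most $\tau T\delta$, since $W\le\tau T$ always.

On the remaining event $G=\mathcal G\cap\{N=0\}$, the first expert is never dismissed, so $W=\log(P(Y_{1:T})/Q_{[T]}(Y_{1:T}))\le1$. Lemma~\ref{lem:ratio} and~\eqref{eq:expert} bound its contribution by $18T\delta+(\delta+\E N)/2$.

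Some fixed schedule therefore has $\Rg_T\le C\tau n^5\rho T\delta$. Since $\rho T=T^{2^k/(2^k-1)}$, this proves~\eqref{eq:upper}.
\end{proof}

\subsection{Loss per token}

\begin{proof}[Proof of Corollary~\ref{cor:token}]
Take $T=\lceil\delta^{-(1-2^{-k})}\rceil$, so that $\delta T^{2^k/(2^k-1)}\le4$. Theorem~\ref{thm:upper} gives a machine with $\Rg_T\le C(b+\sigma)\sigma^5$. Restart it every $T$ steps. Storing the time modulo $T$ makes it time-homogeneous at a cost of $O(\sigma)$ bits. By stationarity, its expected excess loss on the block that follows time $s$ is
\[
\Rg_T+\MI(Y_{1:s};Y_{s+1:s+T})\le\Rg_T+b\log2+\delta.
\]
Dividing by $T$ proves the claim.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

In this appendix $\lambda$ exceeds a sufficiently large absolute constant. The hypothesis of Theorem~\ref{thm:lower} gives $2^{\lambda/2^k}\ge\lambda^6$ and $2^k\le\lambda$.

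\subsection{A keyed function}

We use the linear strong extractors of Raz, Reingold and Vadhan~\cite{rrv}, which refine the construction of Trevisan~\cite{trevisan}; see also~\cite{cds}. The following weak form of their parameters is enough.

\begin{lemma}[Linear strong extractors~\cite{rrv}]\label{lem:extractor}
There is an absolute integer $c_0\ge1$ with the following property. Let $0<\zeta<1/2$, and let $m',d,\ell$ be positive integers with $d\ge c_0\log_2^3(m'/\zeta)$ and $2\ell+d\le m'$. There are $\mathbb F_2$-linear maps $A_\theta:\{0,1\}^{m'}\to\{0,1\}^\ell$, indexed by $\theta\in\{0,1\}^d$, such that $(\theta,A_\theta X)$ is within $\zeta$ of uniform in total variation whenever $\theta$ is uniform, $X$ is independent of $\theta$, and no value of $X$ has probability above $2^{-2\ell-d}$.
\end{lemma}

Set
\[
m=\lambda^5,\quad m'=\lambda^6,\quad\zeta=2^{-10\lambda},\quad
d=c_0(11\lambda)^3,\quad\ell=2d,\quad\kappa=6d.
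\]
Strings of length $m$ are padded with zeros to length $m'$. Put $E_\theta(x)=A_\theta x\oplus c_\theta$. With independent uniform offsets $c_\theta$, two distinct keys agree at a given $x$ with probability $2^{-\ell}$. We can therefore fix the offsets so that, for independent uniform $\theta$ and $X\in\{0,1\}^m$,
\begin{equation}\label{eq:identify}
\Pp\{E_{\theta'}(X)=E_\theta(X)\text{ for some }\theta'\ne\theta\}\le2^{-d}.
\end{equation}

Let $\mu$ be a nonnegative measure on $\{0,1\}^{m'}$ with total mass at most $1$ and atoms at most $2^{-\kappa}$. For every function $g$ with values in $[0,1]$, and for independent uniform $\theta$ and $V\in\{0,1\}^\ell$,
\begin{equation}\label{eq:extract}
\Bigl|\sum_x\mu(x)\,\E\bigl[g(\theta,E_\theta(x))-g(\theta,V)\bigr]\Bigr|\le\zeta.
\end{equation}
This is trivial if the mass is below $\zeta$. Otherwise the normalized measure has atoms at most $2^{-5d}$, and Lemma~\ref{lem:extractor} applies.

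\subsection{The source}

Put $L_0=\lambda^{10}$, and for $1\le j\le k$ put $r_j=2^{\lceil\lambda/2^j\rceil}$ and $L_j=r_jL_{j-1}$. With $L=L_k$,
\begin{equation}\label{eq:scales}
r_j\ge\lambda^6,\qquad r_jL_j\ge\lambda^{10}2^\lambda,\qquad
L\le\lambda^{11}2^{\lambda(1-2^{-k})}\le2^{2\lambda}.
\end{equation}

A \emph{round} of level $j$ occupies $L_j$ consecutive positions. Its first token is a \emph{mask} $M\in\{0,1\}^\ell$, and its last token is a \emph{check} in $\{0,1\}^\ell$. In between it shows a \emph{table} $X\in\{0,1\}^m$, one bit per token. At level $0$, the table directly follows the mask. A round of level $j\ge1$ is divided into $r_j$ slots of length $L_{j-1}$, used in this order:
\begin{enumerate}
\item one slot that begins with the mask;
\item $m$ slots, each beginning with one bit of the table;
\item one slot that begins with the \emph{trigger}, which consists of a second mask $M'\in\{0,1\}^\ell$ as one token, a string $U\in\{0,1\}^{m'}$ shown bit by bit, and a token $a\in\{0,1\}^d$;
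\item $r_j/2$ slots that hold rounds of level $j-1$, its \emph{children}.
\end{enumerate}
At least one slot remains at the end, and it holds the check. A round of level $k$ is a \emph{root}. It also shows a \emph{seed} in $\{0,1\}^d$ immediately before its check. Unused positions are blank. All masks, tables, triggers and seeds are independent and uniform.

A round of level $j\ge1$ has a \emph{key}, read from $M'\oplus E_a(U)$. If the first $\log_2r_j$ bits of this string vanish, the key is its last $d$ bits and is called \emph{active}. Otherwise the key is $\perp$. A key is thus active with probability $1/r_j$, and is then uniform.

If the parent of a round has an active key $\theta$, the check of that round is $M\oplus E_\theta(X)$. The check of a root is given by the same formula, with $\theta$ its seed. We call these checks \emph{planted}. Every other check is a fresh uniform string.

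Concatenate independent roots, tag each token with its position in its root, and shift time by a uniform phase modulo $L$. The resulting source is stationary and ergodic, and $\log_2|\A|=O(\lambda^3)$. Theorem~\ref{thm:lower} follows from the next two lemmas.

\subsection{Short descriptions}

\begin{lemma}\label{lem:describe}
The source is $(m+\lambda^4,2^{-\lambda})$-describable.
\end{lemma}

\begin{proof}
By stationarity it suffices to describe $Y^-=Y_{1:t}$, with future $Y^+=Y_{t+1:\infty}$. The tags reveal the phase. Call a round \emph{open} if it has begun by time $t$ and ends after $t$. At most one round of each level is open. Call the key of an open round \emph{exposed} if $Y^-$ contains the whole trigger of that round or a whole child.

We first define an ideal label $S^*$. It contains the phase and the true values of the exposed keys. It also contains one record for each open round whose mask lies in $Y^-$.
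\begin{enumerate}
\item If the parent's key $\theta$ is exposed, the record is $M\oplus E_\theta(X^-)$, where $X^-$ is the table with its unseen bits set to zero. If $\theta=\perp$, the record is zero.
\item If the round is a root or its parent's key is not exposed, the record consists of $M$ and the table bits seen so far. We call such a round \emph{raw}.
\end{enumerate}
The phase and $t$ determine the format of $S^*$.

\smallskip\noindent\emph{Length.}
The raw rounds store at most $m+2k$ table bits in total. To see this, let $j$ be the lowest level of a raw round, and suppose $j<k$. The slot just before that round holds the parent's trigger or the previous child. The parent's key is not exposed, so this slot is not contained in $Y^-$, and hence $t<2L_j$. The table bits of a higher round are at least $L_j$ apart, so $Y^-$ contains at most two of them. The length of $S^*$ is therefore at most
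\[
2\lambda+k(d+1)+(k+1)\ell+m+2k\le m+\lambda^4.
\]

\smallskip\noindent\emph{Computing the label.}
Define $S$ in the same way, with each exposed key estimated from $Y^-$. If the trigger is available, it gives the key exactly. Otherwise take the first whole child. If exactly one $\theta$ reproduces its check, output $\theta$, and output $\perp$ in all other cases. For an active key the error probability is at most $2^{-d}$ by~\eqref{eq:identify}. For the key $\perp$ it is at most $2^{d-\ell}=2^{-d}$. Thus $\Pp(S\ne S^*)\le k2^{-d}$, and Fano's inequality gives $H(S^*\mid S)\le2^{-\lambda-1}$. Since $S$ is a function of $Y^-$,
\begin{equation}\label{eq:ideal}
\MI(Y^-;Y^+\mid S)\le H(S^*\mid S)+\MI(Y^-;Y^+\mid S,S^*)
\le2^{-\lambda-1}+\MI(Y^-;Y^+\mid S^*).
\end{equation}

\smallskip\noindent\emph{Lost information.}
Condition on the phase. A mask shown before time $1$ enters only one check or one key, and it does so by addition modulo two. Without changing the joint law of the keys and the tokens at positive times, we may draw that check or key afresh, independently of everything else. After this change, consider an unexposed key of an open round whose trigger began before time $1$. It has influenced no token of $Y^-$, because every child check in $Y^-$ has its mask before time $1$. Let $\Xi$ consist of these keys and all fresh randomness used after time $t$. Then $\Xi$ is independent of $(Y^-,S^*)$.

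Suppose that no trigger begins in $Y^-$ and ends after $t$. Then $Y^+$ is a function of $(S^*,\Xi)$. Indeed, these variables determine every key still in use, and by linearity of $A_\theta$ the records suffice to complete every open check. In this case $\MI(Y^-;Y^+\mid S^*)=0$.

Otherwise one trigger, of some level $j$, is cut at time $t$. Now $Y^+$ is a function of $S^*$, $\Xi$ and the key $\theta$ of that trigger, so
\[
\MI(Y^-;Y^+\mid S^*)\le\MI(Y^-;\theta\mid S^*,\Xi)\le H(\theta)
\le\frac{\log(er_j)+d\log2}{r_j}\le\frac{2d}{r_j}.
\]
A trigger of level $j$ is cut for at most a fraction $(m'+1)/L_j$ of the phases. Averaging over the phase and using~\eqref{eq:scales},
\[
\MI(Y^-;Y^+\mid S^*)\le\sum_{j=1}^k\frac{2d(m'+1)}{r_jL_j}
\le\frac{2kd(m'+1)}{\lambda^{10}2^\lambda}\le2^{-\lambda-1}.
\]
Together with~\eqref{eq:ideal}, this proves the lemma.
\end{proof}

\subsection{The loss of a small machine}

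\begin{lemma}\label{lem:loss}
Every machine with $K\le2^{(k+1)(m-\lambda^4)}$ states satisfies~\eqref{eq:lower}.
\end{lemma}

Since $(1-2/\lambda)(m+\lambda^4)\le m-\lambda^4$, this covers the machines of Theorem~\ref{thm:lower}.

\begin{proof}
Say that a check is \emph{missed} if the machine gives it probability at most $1/2$. In a root contained in $Y_{1:T}$, the earlier tokens determine whether a check is planted and, if so, its value. Each missed planted check therefore contributes at least $\log2$ to~\eqref{eq:chain}, and all other contributions are nonnegative. There are at least $\lfloor T/L\rfloor-1$ such roots, and $(\log2)/5>1/8$. It suffices to show that the number $\mathcal N$ of missed planted checks in one root has mean at least $1/5$.

Condition on the phase, on the state at the start of the root, and on all masks in the root. Call the resulting law $\mathsf P$. We compare it with two other laws that have the same masks. Under $\mathsf P'$, the keys are drawn independently from their unconditional laws instead of being read from the triggers. Under $\mathsf P^0$, every check is fresh and uniform, so all tokens are independent.

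\smallskip\noindent\emph{The triggers do not help.}
Pass from $\mathsf P$ to $\mathsf P'$ one key at a time, in chronological order. At one step, condition on everything before the trigger, and let $Z$ be the state just after $U$. We have $\Pp(U=u\mid Z=z)\le2^{-m'}/\Pp(Z=z)$. This is at most $2^{-\kappa}$ outside a set of states of total probability at most $K2^{\kappa-m'}\le\zeta$. The later evolution depends on $U$ only through $Z$ and the key. By~\eqref{eq:extract}, with $a$ in the role of $\theta$, the step changes the law of $\mathcal N$ by at most $2\zeta$ in total variation. There are at most $L$ steps and $\mathcal N\le L$, so
\begin{equation}\label{eq:triggers}
\E_{\mathsf P}\,\mathcal N\ge\E_{\mathsf P'}\,\mathcal N-2L^2\zeta.
\end{equation}

\smallskip\noindent\emph{The state cannot hold a table from every level.}
For a round $v$, let $X_v$ be its table and $Z_v$ the state before its last two tokens. Put
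\[
\pi_v(x\mid z)=\mathsf P^0(X_v=x\mid Z_v=z).
\]
Under any of our laws, call $v$ \emph{stored} if $\pi_v(X_v\mid Z_v)>2^{-\kappa}$.

Let $v_0$ be a round of level $0$, with ancestors $v_1,\ldots,v_k$. All $k+1$ tables are complete at the time of $Z=Z_{v_0}$. Under $\mathsf P^0$ the later tokens are independent of the earlier ones, so the vector of states $(Z_{v_j})_j$ is independent of the tables given $Z$. Write $\mathbf x$ and $\mathbf z$ for values of the tables and of these states. Bounding $\mathsf P^0(z\mid\mathbf x)$ by $1$ and summing over $\mathbf x$ first gives
\[
\E_{\mathsf P^0}\prod_{j=0}^k\pi_{v_j}(X_{v_j}\mid Z_{v_j})
=2^{-(k+1)m}\sum_{\mathbf x,z,\mathbf z}\mathsf P^0(z\mid\mathbf x)\,\mathsf P^0(\mathbf z\mid z)\prod_{j=0}^k\pi_{v_j}(x_j\mid z_j)
\le K2^{-(k+1)m}.
\]
By Markov's inequality, all of $v_0,\ldots,v_k$ are stored with probability at most $K2^{-(k+1)(m-\kappa)}\le\zeta$. Also, under $\mathsf P^0$ each check is missed except with probability at most $2^{-\ell}\le\zeta$.

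Let $\mathcal E_\star$ be the event that the root is not stored and its check is missed. For a round $v$ of positive level, let $\mathcal E_v$ be the event that no child of $v$ is stored and all their checks are missed. If the root is stored and every round of positive level has a stored child, then some path from the root to level $0$ is entirely stored. A union bound over paths and checks gives
\begin{equation}\label{eq:cover}
\mathsf P^0(\mathcal E_\star)+\sum_v\mathsf P^0(\mathcal E_v)\ge1-2L\zeta.
\end{equation}

\smallskip\noindent\emph{Without a stored child, an active key goes unnoticed.}
Let $\mathcal O_v$ be the event that $v$ is the only round with an active key, and $\mathcal O_\star$ the event that no key is active. We claim that
\begin{equation}\label{eq:unnoticed}
\mathsf P'(\mathcal E_v\mid\mathcal O_v)\ge\mathsf P^0(\mathcal E_v)-L\zeta,\qquad
\mathsf P'(\mathcal E_\star\mid\mathcal O_\star)\ge\mathsf P^0(\mathcal E_\star)-\zeta.
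\end{equation}
Let hybrid $i$ be the law $\mathsf P'(\,\cdot\mid\mathcal O_v)$ with the checks of the first $i$ children of $v$ made fresh. The last hybrid agrees with $\mathsf P^0$ through the end of the last child.

In hybrids $i-1$ and $i$, the tokens before the check of the $i$th child $u$ have law $\mathsf P^0$ and are independent of the uniform key $\theta$. These tokens determine the event $\mathcal D$ that none of the first $i$ children is stored and that the first $i-1$ of their checks are missed. Since $u$ is not stored on $\mathcal D$, the measure
\[
\mu_z(x)=\mathsf P^0(\mathcal D,\ X_u=x\mid Z_u=z)
\]
has atoms at most $2^{-\kappa}$. Given these tokens, $\theta$ and the check of $u$, the probability that the remaining conditions of $\mathcal E_v$ hold depends only on $Z_u$, $\theta$ and that check. It is the same function in both hybrids. Applying~\eqref{eq:extract} for each $z$ shows that the two probabilities of $\mathcal E_v$ differ by at most $\zeta$. Summing over $i$ proves the first inequality in~\eqref{eq:unnoticed}. The second is a single step of the same argument, with the seed of the root as $\theta$.

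\smallskip\noindent\emph{Adding the contributions.}
By~\eqref{eq:scales}, the expected number of active keys under $\mathsf P'$ is at most
\[
\sum_{j=1}^k\frac L{r_jL_j}\le k\lambda2^{-\lambda/2^k}\le\frac12.
\]
Hence $\mathsf P'(\mathcal O_\star)\ge1/2$, and $\mathsf P'(\mathcal O_v)\ge1/(2r_j)$ when $v$ has level $j$. These events are disjoint. We have $\mathcal N\ge1$ on $\mathcal O_\star\cap\mathcal E_\star$ and $\mathcal N\ge r_j/2$ on $\mathcal O_v\cap\mathcal E_v$. Therefore
\[
\E_{\mathsf P'}\,\mathcal N\ge\frac14\Bigl(\mathsf P'(\mathcal E_\star\mid\mathcal O_\star)+\sum_v\mathsf P'(\mathcal E_v\mid\mathcal O_v)\Bigr).
\]
Combining this with \eqref{eq:triggers}--\eqref{eq:unnoticed} gives $\E_{\mathsf P}\,\mathcal N\ge1/4-4L^2\zeta\ge1/5$.
\end{proof}

\subsection{Consequences}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:stair}]
On $\mathcal S_\lambda$ we have $\sigma=\log_2(|\A|/\delta)\le2b/\lambda\le2\lambda^5$. For $k\ge1$, Corollary~\ref{cor:token} thus uses at most $k(1+2C/\lambda)b$ bits and has loss at most $\lambda^{32}\delta^{1-2^{-k}}$. For $k=0$, the uniform predictor uses no memory and has loss at most $\log|\A|\le\lambda^5$. The sources of Theorem~\ref{thm:lower} belong to $\mathcal S_\lambda$. Taking $k=\lfloor x\rfloor$ in both bounds proves (i).

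For (ii), the least $k$ with $2^k\ge\lambda/\log_2\lambda$ has $\delta^{-2^{-k}}\le\lambda$, so $a_\lambda(k+1)\le\lambda^{33}\delta$. The largest $k$ with $2^k\le\lambda/((c+12)\log_2\lambda)$ has $\delta^{-2^{-k}}\ge\lambda^{c+12}$, so Theorem~\ref{thm:lower} gives $a_\lambda(k)>\lambda^c\delta$. Both values of $k$ equal $\log_2\lambda-\log_2\log_2\lambda+O_c(1)$.
\end{proof}

Finally, we justify the last statement of Section~\ref{sec:hellinger}. Suppose Theorem~\ref{thm:hellinger}(ii) held with $O(T^\alpha\max_t\eta_t)$ in place of $\eta$, for some $0\le\alpha<1$. Apply it to the source of Theorem~\ref{thm:lower} with $k=1$ and $T=2L\le2\lambda^{11}\delta^{-1/2}$. Mix each next-token law with weight $\delta/T$ of the uniform law. The resulting $b$-bit machine has $1-B=O(T^\alpha\delta)$, and its log likelihood ratio is always at most $O(T\lambda^3)$. Lemma~\ref{lem:ratio} gives $\Rg_T=O(\lambda^3T^{1+\alpha}\delta)$, which tends to zero as $\lambda\to\infty$. This contradicts~\eqref{eq:lower}.

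\end{document}
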